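\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{myalgorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dP}{\mathbb P}
\newcommand{\dQ}{\mathbb Q}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\ob}{\mathsf o}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Does Repetition Help?\\ The Exact Sample Exponents of Narrow Networks on Multi-Index Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

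\begin{document}
\maketitle

\begin{abstract}
Taking several gradient steps on the same sample lets a neural network learn targets that are hard for one-pass SGD. We determine how far this can go. For every Gaussian multi-index target with $k$ relevant directions in $\R^d$, we define exponents $\kappa_1\le\dots\le\kappa_k$ and prove that $d^{\kappa_r+o(1)}$ samples are necessary and sufficient to learn $r$ directions. The lower bound is unconditional. It covers every network whose first layer has width $d^{o(1)}$, trained with any loss, any step sizes, and any number of gradient steps on a buffer of $d^{o(1)}$ samples. The upper bound needs no knowledge of the link function. It is attained by adding ReLU neurons one at a time and training each with an extragradient step that sees every sample twice. The exponents are not determined by the generative exponent or the generative leap: targets for which both equal four can require $d^2$, $d^{7/3}$ or $d^3$ samples. The fractional values come from a staircase in which a direction helps learning before it has been weakly recovered.
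\end{abstract}

\section{Introduction}
Gaussian multi-index models are a standard test of how gradient descent finds low-dimensional structure. When every sample is used for one gradient step, the sample complexity is described by the information exponent \cite{bagj} and the leap exponent \cite{abbe}. Reusing data changes this \cite{dandi}. Arnaboldi, Dandi, Krzakala, Pesce and Stephan \cite{repetita}, and independently Lee et al.\ \cite{lee}, showed that a second step on the same sample transforms the label nonlinearly. As a result, polynomial targets are weakly recovered from nearly linearly many samples.

The authors of \cite{repetita} ask how good an algorithm that reuses data can be. They answer for polynomial targets, and propose the generative exponent of \cite{dplb} as the general measure of difficulty. They also argue from this exponent that sparse parities stay hard, and they expect the grand staircase functions of \cite{troiani} to be learned efficiently. Their theorems concern exponents one and two, and there is no matching lower bound. This leaves the general question open:
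\begin{center}
\textit{Given a multi-index target, how many samples does a narrow network need\\ if it may reuse each sample as often as it likes before discarding it?}
\end{center}
We find the exponent of $d$ for every target and every number of directions to be learned. Two visits to each sample already achieve it. The answer agrees with the generative picture at nearly linear sample size, and departs from it beyond that.

The departure has a simple source. The second step on a sample $z$ depends on $\|z\|^2$, which the analysis in \cite{repetita} replaces by $d$. If the first step is tuned to fit the sample, the residual it leaves is proportional to the \emph{fluctuation} of $\|z\|^2$. Repetition therefore lets a neuron use the input norm as well as transform the label. We compute what these two resources are worth, and prove that no other use of the sample does better.

\section{Setting and Main Contributions}
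Inputs are $z\sim\cN(0,I_d)$. The matrix $W^\star\in\R^{k\times d}$ has orthonormal rows spanning $V^\star$, and $x=W^\star z$. The conditional law of the label $y$ given $z$ depends only on $x$, and is fixed as $d\to\infty$. Labels may be noisy or deterministic.
\begin{assumption}
The label $y$ is real and has finite moments of all orders.
\end{assumption}
Only the upper bounds use this assumption.

\paragraph{Recovery in high dimensions --}
For a weight matrix $W$, let $P_W$ be the projection onto its row space, and let $\theta_1(W)\ge\dots\ge\theta_k(W)$ be the singular values of $W^\star P_W$. If $\theta_r\to1$, then $r$ directions of $V^\star$ are recovered with vanishing error. If $\theta_r\to0$, then $r$ directions are not even weakly recovered.

\paragraph{Training algorithms --}
The lower bound applies to the following class.
\begin{definition}[Narrow learner]\label{def:narrow}
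A narrow learner keeps a matrix $W_t\in\R^{p\times d}$ with $p=d^{o(1)}$, where $W_0$ has i.i.d.\ $\cN(0,1/d)$ entries. At step $t$ it receives a fresh sample, observes $(y_t,W_tz_t,\|z_t\|^2)$, and sets
\[
W_{t+1}=A_tW_t+c_tz_t^\top .
\]
Here $A_t\in\R^{p\times p}$ and $c_t\in\R^p$ are arbitrary measurable functions of all observations so far, of $W_0W_0^\top$, and of an independent random seed.
\end{definition}
Consider a network of any depth that reads its input through $Wz$. The gradient of any loss with respect to $W$ has the form $cz^\top$, and a step along it changes $Wz$ by a multiple of $c\|z\|^2$. Any number of gradient steps on one sample is thus a single step of Definition~\ref{def:narrow}. The learner can compute $W_tW_t^\top$, so it can normalize or orthogonalize its weights. Extra rows can hold momentum, iterate averages, the running sum of a mini-batch of any size, or a replay buffer of $d^{o(1)}$ samples. The learner may know the link function, and its scalar memory and computation are unlimited.

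The upper bounds use one particular step.
\begin{myalgorithm}[Look-ahead gradient]\label{alg:step}
Given hyperparameters $\vartheta=(a,b,b',\omega_0)\in\Theta:=(0,1)\times\R^3$, consider the neuron $f(z;w)=b'+a\,\mathrm{relu}(\ip wz-b)$. On a sample $(z,y)$, set $w^{(0)}=w$ and
\[
w^{(i+1)}=w^{(i)}-\rho\nabla\cL(w^{(i)})\quad(0\le i<K),\qquad \rho=\frac1{a^2(d+\omega_0\sqrt{2d})}.
\]
Return $\nabla\cL(w^{(K)})$. In the \emph{hinge version}, $\cL=\frac12(y-f)_+^2$ and $K=1$. In the \emph{square version}, $\cL=\frac12(y-f)^2$ and $K\ge1$ is a constant.
\end{myalgorithm}
For $K=1$ this is the extragradient step studied in \cite{repetita}.

\paragraph{From generative exponents to partial traces --}
For a polynomial $q$ in $\xi\in\R^k$, let $\He[q](x)$ be obtained by replacing each monomial $\xi^\alpha$ by $\prod_i\He_{\alpha_i}(x_i)$. This map commutes with orthogonal changes of basis. Define
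\[
\cC[q](y)=\E\big[\He[q](x)\,\big|\,y\big].
\]
The generative exponent $\ell^\star$ is the least $|\alpha|\ge1$ with $\cC[\xi^\alpha]\ne0$. The functions $\cC[\|\xi\|^{2j}\xi^\alpha]$ are the entries of the $j$-fold partial traces of the conditional Hermite tensors.

Statistical query and low-degree bounds indicate that efficient algorithms need $d^{\max(1,\ell^\star/2)}$ samples for weak recovery \cite{dplb}. For full recovery, $\ell^\star$ is replaced by the generative leap \cite{dlb}. For single-index targets this rate is reached by partial traces \cite{dplb}, landscape smoothing \cite{smooth}, and weight perturbation \cite{chen}. Joshi et al.\ \cite{joshi} discovered the role of the input norm in the first two methods. Latourelle-Vigeant and Misiakiewicz \cite{lm} related partial traces to the running time of spectral algorithms for multi-index targets. We build on both insights.

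\paragraph{Limits of gradient methods --}
The closest lower bound is due to Barzilai and Shamir \cite{bs}. They treat vanilla SGD on networks with a narrow first layer, under conditions on the step size and the gradients, and obtain bounds in terms of the information exponent. Tsiolis et al.\ \cite{tsiolis} show how the inner step size moves a single neuron between the rates $d^{\ell-1}$ and $d^{\max(1,\ell^\star-1)}$, where $\ell$ is the information exponent. They treat the fluctuation of $\|z\|^2$ as noise. Several passes over a whole dataset of size proportional to $d$ are studied in \cite{fan,montanari}, a setting complementary to ours. None of these works identifies the best exponent that repetition can reach on a given multi-index target.

\begin{theorem}[Informal]
Every target has explicit exponents $1\le\kappa_1\le\dots\le\kappa_k$ with the following property. With $d^\kappa$ samples, $\theta_r\to0$ for every narrow learner if $\kappa<\kappa_r$. If $\kappa>\kappa_r$, a network of constant width trained with Algorithm~\ref{alg:step} achieves $\theta_r\to1$.
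\end{theorem}

\subsection*{Summary of Main Results}
\begin{itemize}[noitemsep,leftmargin=1em]
\item Theorem~\ref{thm:main} gives matching lower and upper bounds for all multi-index targets. It is our main result.
\item At each sample size other than the thresholds, one subspace of $V^\star$ can be recovered with vanishing error, and no narrow learner correlates with its complement (Corollary~\ref{cor:flag}).
\item All directions can be learned from $d^{1+o(1)}$ samples exactly when the generative leap is at most two (Proposition~\ref{prop:compare}).
\item Beyond that regime the generative exponent does not determine the answer. Single-index targets have exponent $\ell^\star/2$, sparse parities have exponent $\ell^\star-1$, and fractions with arbitrarily large denominators occur in between (Proposition~\ref{prop:examples}).
\end{itemize}

\section{Single-Index Model}
\subsection{Main results}
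The case $k=1$ shows the mechanism with one neuron and batch size one. Let $\nabla^\perp$ denote the component of the gradient orthogonal to $w_t$, and iterate
\begin{equation}\label{eq:online}
w_{t+1}=\frac{w_t-\gamma\nabla^\perp\cL(w_t^{(K)})}{\|w_t-\gamma\nabla^\perp\cL(w_t^{(K)})\|},\qquad w_0\sim\mathrm{Unif}(\mathbb S^{d-1}).
\end{equation}
\begin{theorem}\label{thm:single}
Let $k=1$ and $\ell^\star<\infty$. Use the hinge version, or the square version with $K\ge\lfloor(\ell^\star-1)/2\rfloor$. For a set of $\vartheta$ of positive measure, one choice of sign, and every small enough $\gamma_0>0$, set
\[
\gamma=\pm\gamma_0\,d^{K/2-1-(\ell^\star-2)_+/4}.
\]
There are $\eta,c,C>0$ such that, for large $d$ and with probability at least $c$, the iteration \eqref{eq:online} reaches $\ip{w_t}{w^\star}\ge\eta$ within $Cd^{\max(1,\ell^\star/2)}\log d$ steps.
\end{theorem}

\paragraph{Proof Sketch --}
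Let $\omega=(\|z\|^2-d)/\sqrt{2d}$. While the neuron is active, an inner step multiplies the residual by $1-\rho a^2\|z\|^2$, which is proportional to $\omega_0-\omega$. After rescaling, the returned gradient therefore depends on $\omega$ at order one. The correlation between $\omega$ and $x^2$ is of order $d^{-1/2}$. Hence each power of $\omega$ can replace two powers of the overlap $m=\ip w{w^\star}$, at the price of a factor $d^{-1/2}$. The drift becomes $\sum_jA_jd^{-j/2}m^{\ell^\star-1-2j}$ in place of $m^{\ell^\star-1}$.

\subsection{Discussion}
A constant number of independent neurons, with random hyperparameters and signs, makes the success probability arbitrarily close to one. The random sign plays the role of the random second-layer weight under the correlation loss in \cite{repetita}. The rate is known for other algorithms, and the drift has the form produced by smoothing in \cite{smooth}. Here it arises from repetition alone.

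\section{Multi-Index Model}
With several indices, $\omega$ is correlated only with $\|x\|^2$. Its usefulness depends on which partial traces vanish. In addition, the overlaps with different directions can lie on different polynomial scales. The next definition records both effects.

\begin{definition}[Repetition exponents]\label{def:kappa}
A \emph{barrier} consists of an orthonormal basis of $\R^k$, a set $H\subseteq[k]$ of \emph{hidden} coordinates, and weights $s\in[0,1]^k$ with $s_i=0$ for $i\notin H$. In this basis, call $(j,\alpha)\in\mathbb N\times\mathbb N^k$ \emph{active} if $\cC[\|\xi\|^{2j}\xi^\alpha]\ne0$. The \emph{height} of the barrier is
\begin{equation}\label{eq:height}
\inf\big\{\,1+j+\ip s\alpha-2s_i\ :\ (j,\alpha)\text{ active},\ i\in H,\ \alpha_i\ge1\big\}.
\end{equation}
For $r\in[k]$, let $\kappa_r$ be the supremum of the heights of barriers with $|H|\ge k-r+1$.
\end{definition}
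Here $0\in\mathbb N$ and $\inf\emptyset=\infty$. We identify $\R^k$ with $V^\star$. Taking $s=0$ shows that $\kappa_r\ge1$.

To read \eqref{eq:height}, suppose that the squared overlaps with the basis vectors are $d^{-s_1},\dots,d^{-s_k}$. An active pair produces a gradient along direction $i$ of squared size $d^{-j-\ip s\alpha+s_i}$. Averaging $d^\kappa$ samples leaves noise of squared norm $d^{1-\kappa}$. Their ratio exceeds the current squared overlap $d^{-s_i}$ exactly when $\kappa>1+j+\ip s\alpha-2s_i$.

\begin{myalgorithm}[Greedy training]\label{alg:grow}
Fix $\varepsilon>0$, $\gamma\ne0$, a batch size $n_b$, and a positive probability density on $\Theta$. Start from an empty first layer $W_0$. For $t=0,\dots,T-1$:
\begin{enumerate}[noitemsep]
\item Draw $\vartheta_t$ from that density. Draw $v_t\sim\cN(0,I_d/d+d^{-\varepsilon}P_{W_t})$ and set $w_t=v_t/\|v_t\|$.
\item Average the output of Algorithm~\ref{alg:step} at $w_t$ over $n_b$ fresh samples. Subtract $\gamma$ times this average from $w_t$ to obtain $w_t'$.
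\item Append $w_t$ and $w_t'$ to $W_t$, and orthonormalize the rows to obtain $W_{t+1}$.
\end{enumerate}
\end{myalgorithm}
For fixed $T$, this is a narrow learner with $O(T)$ rows that uses $Tn_b$ samples.

\begin{theorem}\label{thm:main}
Fix any target and any $r\in[k]$.
\begin{enumerate}[label=(\roman*)]
\item Suppose a barrier has height greater than $\kappa$. There is $c>0$ such that, for every narrow learner and with probability tending to one, $\|P_{W_t}v\|\le d^{-c}$ for all $t\le d^\kappa$ and all unit vectors $v$ in the span of the hidden directions. In particular, if $\kappa<\kappa_r$, then
\[
\max_{t\le d^\kappa}\theta_r(W_t)\le d^{-c}\quad\text{with probability tending to one.}
\]
\item Suppose $\kappa>\kappa_r$. Run Algorithm~\ref{alg:grow} with $n_b=\lceil d^\kappa\rceil$ and any small enough $\varepsilon>0$, using the hinge version or the square version with $K\ge\kappa$. For every $\delta>0$ there are constants $T$ and $c>0$ such that, for large $d$,
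\[
\theta_r(W_T)\ge1-d^{-c}\quad\text{with probability at least }1-\delta.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:flag}
For every $\kappa\notin\{\kappa_1,\dots,\kappa_k\}$ there is a subspace $V_\kappa\subseteq V^\star$ of dimension $\#\{r:\kappa_r<\kappa\}$ with the following property. With at most $d^\kappa$ samples, Algorithm~\ref{alg:grow} recovers $V_\kappa$ with vanishing error, and every narrow learner has vanishing overlap with $V^\star\cap V_\kappa^\perp$.
\end{corollary}

\paragraph{Proof Sketch --}
For the lower bound, it is not enough to bound the mean gradient. A learner that knew its own overlaps could rotate its weights so as to keep every favorable fluctuation, and would learn any target in about $d$ steps. We therefore split the overlaps into a part that is predictable from the observations and a remainder. The barrier confines the predictable part. It also implies that the entire sequence of observations is nearly insensitive to the remainder. The learner thus cannot select favorable fluctuations, and the remainder stays of order $d^{-1/2+o(1)}$.

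For the upper bound, we associate an ellipsoid in $\R^k$ with the neurons trained so far. Until $r$ directions are learned, its axes define a barrier of height at most $\kappa_r$. With constant probability, the next neuron crosses this barrier and multiplies the volume of the ellipsoid by a power of $d$. This can happen only a bounded number of times.

\subsection{Comparison with the generative leap}
Let $\ell^\star_r$ be the supremum, over orthonormal bases and sets $H$ with $|H|\ge k-r+1$, of the least positive value of $\sum_{i\in H}\alpha_i$ among active pairs $(0,\alpha)$. Then $\ell_1^\star=\ell^\star$, and $\ell_k^\star$ is the generative leap \cite{dlb}.
\begin{proposition}\label{prop:compare}
For every target, $\max(1,\ell_r^\star/2)\le\kappa_r\le\max(1,\ell_r^\star-1)$.
\end{proposition}
Thus $\kappa_k=1$ if and only if the generative leap is at most two, which is the grand staircase condition of \cite{troiani}. This confirms the expectation of \cite{repetita} for Algorithm~\ref{alg:grow}, and proves its converse for all narrow learners.

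\subsection{A hierarchical mechanism below weak recovery}
\begin{proposition}\label{prop:examples}\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $k=1$, then $\kappa_1=\max(1,\ell^\star/2)$.
\item If $y=\mathrm{sign}(x_1\cdots x_k)$ with $k\ge2$, then $\kappa_1=\dots=\kappa_k=k-1$.
\item Let $\ell\ge3$ and $\ell/2\le J\le\ell-1$ be integers. Let $k=2$, write $x$ in polar coordinates $(\varrho,\phi)$, and let $y\in\{-1,1\}$ satisfy
\[
\E[y\mid x]=\tfrac12\cos(\ell\phi)+\chi(\varrho)\cos\phi .
\]
Here $|\chi|\le\frac12$, $\E[\chi(\varrho)\varrho^{2i+1}]=0$ for $0\le i<J$, and $\E[\chi(\varrho)\varrho^{2J+1}]\ne0$. Then $\ell^\star_1=\ell_2^\star=\ell$ and
\[
\kappa_1=\kappa_2=1+J\,\frac{\ell-2}{\ell-1}.
\]
\end{enumerate}
\end{proposition}
Part (b) shows that no amount of repetition lets a narrow learner solve parity with a smaller exponent than $k-1$, although spectral methods need only $d^{k/2}$ samples \cite{dlb}.

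In part (c), take $\ell=4$ and $J=2$. Through the input norm, the second term supplies a squared overlap $d^{\kappa-3}$ from $d^\kappa$ samples. For $\kappa<3$ this tends to zero, so it does not amount to weak recovery. The first term, however, turns a squared overlap $\mu$ into $d^{\kappa-1}\mu^3$. This amplifies $\mu=d^{\kappa-3}$ exactly when $\kappa>7/3$. Leap exponents cannot detect this cooperation, because they regard each direction as either known or unknown.

\section{Conclusions}
The repetition exponents describe exactly what narrow networks can learn by reusing samples, and two visits per sample attain them. The description holds up to factors $d^{o(1)}$ and concerns Gaussian inputs. The multi-index upper bound uses greedy training with orthonormalization, and we make no claim about training all neurons simultaneously. The lower bound does not cover coordinate-wise optimizers, first layers of polynomial width, or epochs over polynomially many stored samples. To beat $\kappa_r$, an algorithm must leave Definition~\ref{def:narrow} in some such way.

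\begin{thebibliography}{99}\small
\bibitem{repetita} L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce, L. Stephan. Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459.
\bibitem{bagj} G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
\bibitem{abbe} E. Abbe, E. Boix-Adser\`a, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. arXiv:2302.11055.
\bibitem{dandi} Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborov\'a, F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. arXiv:2402.03220.
\bibitem{lee} J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
\bibitem{dplb} A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
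\bibitem{troiani} E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborov\'a, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. AISTATS, 2025.
\bibitem{dlb} A. Damian, J. D. Lee, J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. 2025.
\bibitem{smooth} A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. NeurIPS, 2023.
\bibitem{chen} S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
\bibitem{joshi} N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.
\bibitem{lm} H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
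\bibitem{bs} D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
\bibitem{tsiolis} K. C. Tsiolis, A. Mousavi-Hosseini, M. A. Erdogdu. From information to generative exponent: Learning rate induces phase transitions in SGD. arXiv:2510.21020.
\bibitem{fan} Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
\bibitem{montanari} A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.
\bibitem{eaton} M. L. Eaton. \emph{Group Invariance Applications in Statistics}. IMS, 1989.
\end{thebibliography}

\appendix
\section{Theoretical framework}
Throughout, $d$ is large, and constants $c,C$ do not depend on $d$.

\subsection{What one sample reveals}
In this subsection the label may be vector-valued, and no moments are assumed. Let $U\in\R^{p\times d}$ have orthonormal rows, with $p\le d/2$. Set
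\[
M=UW^{\star\top},\quad \Sigma=I_k-M^\top M,\quad u=Uz,\quad z^\perp=z-U^\top u,\quad R=\|z^\perp\|^2,\quad \zeta=W^\star z^\perp=x-M^\top u.
\]
We call $\ob=(y,u,R)$ the observation. The law $\dP_M$ of $(\ob,\zeta)$ depends on $U$ only through $M$. The laws of $y$ and of $(u,R)$ do not depend on $M$, and we write $\dP_\otimes$ for their product.

Assume $\|M\|\le1/2$. Given $(u,R)$, the vector $x$ has a bounded density with compact support. Let $\Lambda(x;u,R)$ be its ratio to the standard Gaussian density. Holding $(u,R)$ fixed and integrating over $x$ given $y$, define
\[
L_M(\ob)=\E[\Lambda(x;u,R)\mid y],\qquad J_M(\ob)=\E[(x-M^\top u)\Lambda(x;u,R)\mid y].
\]
Since $y$ and $(u,R)$ are independent given $x$, the density of $\ob$ with respect to $\dP_\otimes$ is $L_M$, and $\E_M[\zeta\mid\ob]=J_M/L_M$.

For $v$ orthogonal to the rows of $U$, write
\[
\E\big[e^{\ip v{z^\perp}-\|v\|^2/2}\mid R\big]=G(\|v\|^2),\qquad G(t)=\sum_{j\ge0}g_j(R)\,t^j,\qquad \tilde G=G+2G'.
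\]
Differentiating in $v$ gives $\E[z^\perp e^{\ip v{z^\perp}-\|v\|^2/2}\mid R]=v\,\tilde G(\|v\|^2)$.

\begin{lemma}\label{lem:radial}
Let $d'=d-p$. The $g_j$ are orthogonal polynomials in $R$ of degree $j$, with $g_0=1$, $g_1=(R/d'-1)/2$, and $\E g_j^2\sim(2d')^{-j}/j!$. As a polynomial in $(R-d')/\sqrt{2d'}$, the function $(2d')^{j/2}g_j$ converges coefficientwise to $\He_j/j!$.
\end{lemma}
\begin{proof}
Let $S$ be a coordinate of a uniform unit vector in $\R^{d'}$. Then $G(t)=e^{-t/2}\E_Se^{\sqrt{tR}S}$. This gives $g_0$ and $g_1$, and shows that $g_j$ has degree $j$ and positive leading coefficient. Conditioning on $R$ amounts to averaging over rotations of $v$, so $\E[G(t)G(t')]=\E e^{\sqrt{tt'}S}$. Comparing coefficients gives orthogonality and $\E g_j^2=\E S^{2j}/(2j)!\sim(2d')^{-j}/j!$. Finally, the moments of $(R-d')/\sqrt{2d'}$ converge to Gaussian moments, so its orthonormal polynomials converge to $\He_j/\sqrt{j!}$.
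\end{proof}

Define polynomials $Q_{j,l}$ on $\R^p$, homogeneous of degree $l$, by
\[
e^{\ip uv-\|v\|^2/2}\,G(t-\|v\|^2)=\sum_{j,l\ge0}t^jQ_{j,l}(v).
\]
Define $\tilde Q_{j,l}$ in the same way from $\tilde G$. These polynomials depend on $(u,R)$ but not on $M$. Set
\begin{equation}\label{eq:trunc}
L^D_M=\sum_{2j+l\le D}\cC\big[\|\xi\|^{2j}Q_{j,l}(M\xi)\big],\qquad
\tilde J^D_M=\sum_{2j+l<D}\cC\big[\xi\,\|\xi\|^{2j}\tilde Q_{j,l}(M\xi)\big],\qquad J_M^D=\Sigma\tilde J_M^D .
\end{equation}

\begin{lemma}\label{lem:expand}
For fixed $D\ge0$ and all $\|M\|\le1/2$,
\[
\|L_M-L_M^D\|_{L^2(\dP_\otimes)}+\|J_M-J_M^D\|_{L^2(\dP_\otimes)}\le C_D\big(\|M\|+d^{-1/4}\big)^D .
\]
In particular, $\|L_M\|_{L^2(\dP_\otimes)}\le C$.
\end{lemma}
\begin{proof}
The degree-$n$ Hermite component of a function $F$ is $\He[q_n]$, where $q_n$ is the degree-$n$ Taylor term of $\xi\mapsto\E[F(x)e^{\ip\xi x-\|\xi\|^2/2}]$. We have $\ip\xi x=\ip{M\xi}u+\ip v{z^\perp}$ with $v=(I-U^\top U)W^{\star\top}\xi$. Here $\|v\|^2=\|\xi\|^2-\|M\xi\|^2$ and $W^\star v=\Sigma\xi$. The transforms of $\Lambda$ and $(x-M^\top u)\Lambda$ are therefore
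\[
e^{\ip u{M\xi}-\|M\xi\|^2/2}\,G(\|v\|^2)\qquad\text{and}\qquad \Sigma\xi\;e^{\ip u{M\xi}-\|M\xi\|^2/2}\,\tilde G(\|v\|^2).
\]
So $L^D_M$ and $J_M^D$ are obtained by truncating the two Hermite expansions at degree $D$ and then conditioning on $y$. Conditioning is a contraction in $L^2$, and it remains to bound the Hermite tails.

Let $h_\alpha$ be the orthonormal Hermite polynomials. The coefficients of $\Lambda$ are $\Lambda_\alpha=\E[h_\alpha(x)\mid u,R]=\E_O\,h_\alpha(W^\star Oz)$, where $O$ is a Haar orthogonal matrix fixing the rows of $U$. In particular, $\Lambda_\alpha$ lies in the Wiener chaos of order $|\alpha|$. By Mehler's formula,
\[
\E\Lambda_\alpha^2=\E[h_\alpha(W^\star z)h_\alpha(W^\star Oz)]\le\E\bar\sigma^{|\alpha|},\qquad\bar\sigma=\|W^\star OW^{\star\top}\|.
\]
Now $W^\star OW^{\star\top}=M^\top M+\Sigma^{1/2}O'\Sigma^{1/2}$, where $O'$ is a $k\times k$ corner of a Haar matrix of size $d'$. With $\sigma=\|O'\|$, Cauchy--Schwarz gives $\bar\sigma\le\sigma+(1-\sigma)\|M\|^2$.

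The entries of $O'$ are coordinates of uniform unit vectors, so $\E\sigma^q\le C_qd^{-q/2}$. The density of $O'$ is proportional to $\det(I-O'^\top O')^{(d'-2k-1)/2}$ on $\{\|O'\|<1\}$ \cite{eaton}. Its normalizing integral is of order $d^{-k^2/2}$ by Laplace's method. Fixed negative moments of the determinant are ratios of such integrals, so they are bounded. Since the determinant is at most $2(1-\sigma)$, we get $\E(1-\sigma)^{-q}\le C_q$. Hence
\begin{equation}\label{eq:tail}
\sum_{|\alpha|\ge D}(|\alpha|+1)\,\E\Lambda_\alpha^2\le\E\sum_{n\ge D}(n+1)^k\bar\sigma^n\le C\,\E\frac{\bar\sigma^D}{(1-\bar\sigma)^{k+1}}\le C\big(\|M\|^2+d^{-1/2}\big)^D.
\end{equation}
This bounds the squared tail of $\Lambda$. Multiplication by a standard Gaussian coordinate maps chaos $n$ into chaoses $n\pm1$, with norm at most $\sqrt{2n+1}$. Applying this in the variable $x$ to $x_i\Lambda$, and in the variable $z$ to each $(M^\top u)_i\Lambda_\alpha$, bounds the squared tail of $(x-M^\top u)\Lambda$ by a constant times \eqref{eq:tail}.
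\end{proof}

\subsection{The look-ahead gradient}
Take $p=1$ and $U=w^\top$, and write $m=W^\star w$. Set
\[
\omega=\frac{\|z\|^2-d}{\sqrt{2d}},\qquad\delta_d=\frac{\sqrt{2d}}{d+\omega_0\sqrt{2d}},\qquad e=y-b'-a(u-b).
\]
A nonzero inner step multiplies $e$ by $1-\rho a^2\|z\|^2=\delta_d(\omega_0-\omega)$. The neuron is active exactly when the current value of $e$ is below $y-b'$, and an inactive neuron does not move. In the hinge version, a nonzero step increases $u$, so the neuron stays active. Therefore $-\nabla\cL(w^{(K)})=a\,\delta_d^K\,\psi_d\,z$, where
\begin{align*}
\psi_d&=\one\{u>b\}\,e_+\,(\omega_0-\omega)_+&&\text{(hinge)},\\
\psi_d&=\one\{u>b\}\,e\,(\omega_0-\omega)^K\prod_{i=1}^K\one\{y-b'>\delta_d^i(\omega_0-\omega)^ie\}&&\text{(square)}.
\end{align*}
In both cases $\psi_d$ is a function of $\ob$, with moments bounded uniformly in $d$ and $w$. Let $\psi(y,u,\omega)$ be the same expression with the product of indicators replaced by $\one\{y>b'\}$. With $u$ and $\omega$ independent standard Gaussians, define
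\[
\cT_{j,l}(y)=\frac{\E_{u,\omega}[\psi(y,u,\omega)\He_l(u)\He_j(\omega)]}{l!\,j!\,2^{j/2}}.
\]

\begin{lemma}\label{lem:drift}
Fix $\vartheta$ such that $b'$ is not an atom of $y$. There are functions $\cT^d_{j,l}$, independent of $m$ and converging to $\cT_{j,l}$ in $L^2(y)$, such that for $\|m\|\le1/2$ we have $\E[\psi_dz^\perp]=(I-ww^\top)W^{\star\top}\Phi(m)$, where
\[
\Phi(m)=\sum_{2j+l<D}d^{-j/2}\,\E\Big[\cT^d_{j,l}\;\cC\big[\xi\,\|\xi\|^{2j}\ip m\xi^l\big]\Big]+O\big((\|m\|+d^{-1/4})^D\big).
\]
\end{lemma}
\begin{proof}
Reflecting the component of $z$ orthogonal to $w$ and $V^\star$ does not change $\psi_d$. So $\E[\psi_dz^\perp]$ has the stated form for some vector $\Phi$. Applying $W^\star$ gives $\Sigma\Phi=\E[\psi_d\zeta]=\E_\otimes[\psi_dJ_M]$. Lemma~\ref{lem:expand} now gives the expansion, with $\cT^d_{j,l}=d^{j/2}\E_\otimes[\psi_d\tilde Q_{j,l}(1)\mid y]$.

The coefficient $\tilde Q_{j,l}(1)$ equals $\He_l(u)g_j/l!$ plus a fixed finite combination of terms $\He_{l'}(u)g_{j'}$ with $j'>j$. By Lemma~\ref{lem:radial}, the central limit theorem and uniform integrability, $\cT^d_{j,l}(y)\to\cT_{j,l}(y)$ for every $y\ne b'$. Since $|\cT_{j,l}^d(y)|\le C(1+|y|)$, the convergence holds in $L^2$.
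\end{proof}

As $a\to0$, we have, in $L^2(y)$ and locally uniformly in $(b,b',\omega_0)$,
\begin{equation}\label{eq:product}
l!\,j!\,2^{j/2}\,\cT_{j,l}\longrightarrow(y-b')_+\,I_l(b)\,N_j(\omega_0).
\end{equation}
Here $I_l(b)=\E[\one\{u>b\}\He_l(u)]$. The function $N_j(\omega_0)$ is $\E[(\omega_0-\omega)_+\He_j(\omega)]$ in the hinge version and $\E[(\omega_0-\omega)^K\He_j(\omega)]$ in the square version. We write $\varphi$ for the standard Gaussian density.

\begin{lemma}\label{lem:complete}
Let $\mathcal Y\subset L^2(y)$ be finite-dimensional. Let $\mathcal I$ be a finite set of pairs $(j,l)$, with $j\le K$ in the square version. If $\vartheta$ has a positive density on $\Theta$, there is $c_0>0$ such that for all $Y\in\mathcal Y^{\mathcal I}$,
\[
\dP_\vartheta\Big(\Big|\sum_{(j,l)\in\mathcal I}\E[\cT_{j,l}Y_{j,l}]\Big|\ge c_0\|Y\|\Big)\ge c_0 .
\]
\end{lemma}
\begin{proof}
If not, compactness of the unit sphere gives $Y\ne0$ for which the sum vanishes for almost every $\vartheta$. By \eqref{eq:product} and continuity of the limit,
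\[
\sum_{(j,l)\in\mathcal I}\frac{I_l(b)N_j(\omega_0)}{l!\,j!\,2^{j/2}}\,\E[(y-b')_+Y_{j,l}]=0\quad\text{for all }b,b',\omega_0.
\]
The $I_l$ are linearly independent, because $I_l'=-\He_l\varphi$. So are the $N_j$: in the hinge version $N_j''=\He_j\varphi$, and in the square version $N_j$ is a polynomial of degree exactly $K-j$. Hence $\E[(y-b')_+Y_{j,l}]=0$ for all $b'$. The second distributional derivative of this function of $b'$ is the signed measure $Y_{j,l}\,d\dP_y$. So $Y=0$, a contradiction.
\end{proof}

\section{Proof of the Main Results}
\subsection{Proof of Theorem~\ref{thm:single}}
Let $\lambda=d^{-(\ell^\star-2)_+/4}$ and $\nu=|m|+d^{-1/4}$. Lemma~\ref{lem:drift} with $D=\ell^\star$ gives
\[
\Phi(m)=\sum_{2j+l=\ell^\star-1}(A_j+o(1))\,d^{-j/2}m^l+O(\nu^{\ell^\star}),\qquad A_j=\E\big[\cT_{j,l}\,\cC[\xi^{\ell^\star}]\big].
\]
We first choose $\vartheta$ so that all the $A_j$ have the same strict sign.
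\begin{itemize}[noitemsep]
\item For $l\ge1$ we have $I_l(b)=\He_{l-1}(b)\varphi(b)$, and $I_0>0$. So for small negative $b$, the sign of $I_l(b)$ is $(-1)^{\lfloor l/2\rfloor}$.
\item In the hinge version, $N_0>0$, $N_1<0$, and $N_j=\He_{j-2}\varphi$ for $j\ge2$. In the square version, $N_j=(-1)^j\frac{K!}{(K-j)!}\E(\omega_0-\omega)^{K-j}$. So $N_j(\omega_0)$ has sign $(-1)^j$ for very negative $\omega_0$ in the first case, and for $\omega_0>0$ in the second.
\item As in Lemma~\ref{lem:complete}, $\E[(y-b')_+\cC[\xi^{\ell^\star}]]$ is nonzero on an interval of values of $b'$.
\end{itemize}
The number $\lfloor l/2\rfloor+j$ is the same for all terms. By \eqref{eq:product}, the $A_j$ have a common strict sign on a nonempty open set of $\vartheta$. Remove the null set where $b'$ is an atom of $y$, and give $\gamma$ this sign.

For $m>0$, the sum is at least $c\nu^{\ell^\star-1}$ in absolute value when $\ell^\star$ is odd, and at least $cm\nu^{\ell^\star-2}$ when $\ell^\star$ is even. Let $m_-=C_0/\sqrt d$. Since $\nu^2\le2m^2+2d^{-1/2}$, the sum dominates the remainder on $[m_-,\eta]$ if $C_0$ is large and $\eta$ is small. Thus $\pm\Phi(m)\ge c\lambda m$ on that interval.

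Let $\gamma'=|\gamma|a\delta_d^K$, which is of order $\gamma_0\lambda/d$. The overlap satisfies
\[
m_{t+1}=\frac{m_t\pm\gamma'\psi_d\zeta}{\sqrt{1+\gamma'^2\psi_d^2R}},\qquad |m_{t+1}-m_t\mp\gamma'\psi_d\zeta|\le\gamma'^2\psi_d^2R\,(|m_t|+\gamma'|\psi_d\zeta|).
\]
Recall that $\E[\psi_d\zeta]=(1-m^2)\Phi(m)$. For $m_t\in[m_-,\eta]$ and small $\gamma_0$, the conditional mean of $m_{t+1}$ is therefore at least $(1+\epsilon)m_t$, with $\epsilon=c\gamma'\lambda$. Its conditional variance is at most $C\gamma'^2$.

Up to the exit time from $[m_-,\eta)$, the quantity $(1+\epsilon)^{-t}m_t$ is at least $m_0$ plus a martingale of variance at most $C\gamma'^2/\epsilon\le C\gamma_0/d$. The event $m_0\ge2m_-$ has probability bounded below. On it, Doob's inequality shows that the martingale stays above $-m_-$ with probability at least $1/2$. Then $m_t\ge(1+\epsilon)^tm_-$ up to the exit time. So $m_t$ reaches $\eta$ within $C\epsilon^{-1}\log d=O(d\lambda^{-2}\log d)$ steps. \qed

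\subsection{Proof of Theorem~\ref{thm:main}(i)}
We may assume $\kappa>0$: otherwise replace the weights by $s=0$, which gives height at least one, and take $\kappa=1/2$. Rotate $W^\star$ so that the basis of the barrier is the standard one. The assertion about $\theta_r$ follows from the first assertion by the min-max formula for singular values.

\paragraph{Step 1: reduction to $H=[k]$.}
Let $F=[k]\setminus H$. Project the inputs and the rows of $W_t$ onto the orthogonal complement of $\{w_i^\star:i\in F\}$. Use $(y,x_F)$ as the label, and add the vectors $W_0w_i^\star$, $i\in F$, to the seed. The vectors $W_tw_i^\star$, $i\in F$, and the original observations can be computed from the new observations. So the projected matrices form a narrow learner in dimension $d-|F|$, with latent vector $x_H$. It suffices to bound its overlaps, because the original row space lies in the sum of the new one and $\mathrm{span}\{w_i^\star:i\in F\}$. The change of dimension is absorbed by increasing $\kappa$ slightly.

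Suppose that $(j,\alpha)$, with $\alpha$ supported on $H$, is active for the new label. By completeness of the Hermite polynomials in $x_F$, some $\beta$ supported on $F$ satisfies $\cC[\|\xi_H\|^{2j}\xi^{\alpha+\beta}]\ne0$ for the old label. Expanding $\|\xi_H\|^2=\|\xi\|^2-\|\xi_F\|^2$ gives an old active pair $(j',\alpha+\beta')$ with $j'\le j$ and $\beta'$ supported on $F$. Since $s$ vanishes on $F$, the height has not decreased. We may thus assume $H=[k]$.

Replace each $s_i$ by $(1-2\epsilon)s_i+\epsilon$. The new value of $j+\ip s\alpha-2s_i$ is at least $1-2\epsilon$ times the old one, minus $\epsilon$. For small $\epsilon$, we obtain $s\in(0,1)^k$ and a finite $h>\kappa$ such that
\begin{equation}\label{eq:barrier}
j+\ip s\alpha-2s_i\ge h-1\qquad\text{whenever $(j,\alpha)$ is active and }\alpha_i\ge1.
\end{equation}
Set $\tau=d^{(1-h)/2}$, $T=\lfloor d^\kappa\rfloor$, and
\[
\cB=\{M\in\R^{p\times k}:\ \|Me_i\|\le2d^{-s_i/2}\text{ for all }i\}.
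\]
Let $\Omega=p\,e^{\sqrt{\log d}}=d^{o(1)}$. In this proof, $\lesssim$ hides factors $C\Omega^C$.

\paragraph{Step 2: orthonormal frames.}
The matrix $U_0=(W_0W_0^\top)^{-1/2}W_0$ is a Haar frame independent of $W_0W_0^\top$. We include $W_0W_0^\top$ in the seed. We construct frames $U_t$ such that $W_t=B_tU_t$, where $B_t$ is a function of the seed and of the earlier observations $\ob_{t'}=(y_{t'},u_{t'},R_{t'})$, each taken in its frame $U_{t'}$. Given this at time $t$,
\[
W_{t+1}=\big[A_tB_t+c_tu_t^\top,\ \sqrt{R_t}\,c_t\big]\begin{pmatrix}U_t\\ (z_t^\perp)^\top/\sqrt{R_t}\end{pmatrix}.
\]
Factor the first matrix as $B_{t+1}O_t$, where $O_t\in\R^{p\times(p+1)}$ has orthonormal rows. Let $U_{t+1}$ be $O_t$ times the second matrix. Then $O_t$ is a function of the seed and of $\ob_0,\dots,\ob_t$, and $M_t=U_tW^{\star\top}$ satisfies
\begin{equation}\label{eq:M}
M_{t+1}=O_t\begin{pmatrix}M_t\\ \zeta_t^\top/\sqrt{R_t}\end{pmatrix}.
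\end{equation}
Given the past, $(\ob_t,\zeta_t)$ has law $\dP_{M_t}$. It suffices to show that $M_t\in\cB$ for all $t\le T$, with probability tending to one.

\paragraph{Step 3: estimates for one sample.}
Let $A=h+1$. Choose $D$ so that the bound of Lemma~\ref{lem:expand} is at most $d^{-3A}$ on $\cB$. Let $\cG$ be the set of observations for which $\|u\|$, the numbers $d^{j/2}|g_j(R)|$ for $j\le D+1$, and the numbers $|\cC[\xi^\alpha](y)|$ for $|\alpha|\le D$, are all at most $\Omega$. By Gaussian hypercontractivity and Jensen's inequality, $\cG^c$ has probability smaller than any power of $d$ under every $\dP_M$. On $\cG$ we have $R\ge d/2$, by the bound on $g_1$.

Fix $\ob\in\cG$. The coefficient of $\xi^\beta$ in $Q_{j,l}(M\xi)$ or $\tilde Q_{j,l}(M\xi)$ is a multilinear form of norm $\lesssim d^{-j/2}$, evaluated at the columns of $M$ with column $i$ taken $\beta_i$ times. On $\cB$, this coefficient is $\lesssim d^{-(j+\ip s\beta)/2}$. Its derivative in column $i'$ vanishes if $\beta_{i'}=0$, and is $\lesssim d^{-(j+\ip s\beta-s_{i'})/2}$ otherwise. In particular, $L_M^D=1+o(1)$ and $\|J_M^D\|\lesssim1$.

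Only active pairs contribute to \eqref{eq:trunc}, so \eqref{eq:barrier} gives the following.
\begin{itemize}[noitemsep]
\item In $L_M^D$, the pair is $(j,\beta)$. Every first derivative is $\lesssim\tau$.
\item In coordinate $i$ of $\tilde J_M^D$, the pair is $(j,\alpha)$ with $\alpha=\beta+e_i$. The term is $\lesssim d^{-(j+\ip s\alpha-s_i)/2}\le\tau d^{-s_i/2}$.
\item The derivative of that term in column $i'$ is $\lesssim d^{-(j+\ip s\alpha-s_i-s_{i'})/2}\le\tau$. Here we apply \eqref{eq:barrier} to whichever of $i,i'$ has the larger weight.
\end{itemize}
Multiplication by $\Sigma$ preserves the last two bounds, because $|(M^\top M)_{ii'}|\le4d^{-(s_i+s_{i'})/2}$. Define $\mu(M,\ob)=\one_\cG J_M^D/L_M^D$. Since $\cB$ is convex, for $M,M'\in\cB$ we obtain
\begin{equation}\label{eq:mu}
|\mu_i(M,\ob)|\lesssim\tau d^{-s_i/2},\qquad\|\mu(M,\ob)-\mu(M',\ob)\|+\one_\cG|L_M^D-L_{M'}^D|\lesssim\tau\|M-M'\|_F .
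\end{equation}

By Markov's inequality, the truncation errors at $M$ and $M'$ are at most $d^{-A}$ outside a set of $\dP_\otimes$-probability $O(d^{-4A})$. By Cauchy--Schwarz and the bound on $\|L_M\|_{L^2}$, this set has probability $O(d^{-2A})$ under both $\dP_M$ and $\dP_{M'}$. On the rest of $\cG$, both densities exceed $1/2$. Therefore
\begin{equation}\label{eq:hell}
\E_\otimes\big(\sqrt{L_M}-\sqrt{L_{M'}}\big)^2\lesssim\tau^2\|M-M'\|_F^2+d^{-A}.
\end{equation}
Let $\hat\zeta=\zeta\one\{\|\zeta\|\le\Omega\}$. Since $\zeta$ is Gaussian with covariance $\Sigma$, the quantity $\E_M\|\zeta-\hat\zeta\|$ is smaller than any power of $d$. Thus, with $\dP_M$-probability $1-O(d^{-A})$,
\begin{equation}\label{eq:mean}
\ob\in\cG,\qquad\hat\zeta=\zeta,\qquad\big\|\E_M[\hat\zeta\mid\ob]-\mu(M,\ob)\big\|\lesssim d^{-A}.
\end{equation}

\paragraph{Step 4: the predictable part.}
Define $\bar M_0=0$ and
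\[
\bar M_{t+1}=O_t\begin{pmatrix}\bar M_t\\ \mu(\bar M_t,\ob_t)^\top/\sqrt{R_t}\end{pmatrix}.
\]
This sequence is a function of the seed and the observations. Each $O_t$ is a contraction. By \eqref{eq:mu} and induction, for every sequence of observations and all $t\le T$,
\[
\|\bar M_te_i\|^2\lesssim T\tau^2d^{-s_i-1}\le d^{\kappa-h}d^{-s_i}.
\]
Hence $\|\bar M_te_i\|\le d^{-s_i/2}$.

Fix $\eta>0$ with $2\eta<\min(h-\kappa,\,1-\max_is_i)$, and let $\Delta=d^{-1/2+\eta}$. Let $t_*$ be the first time at which $\|M_t-\bar M_t\|_F>\Delta$, or $T$ if this does not happen earlier. Whenever $\|M_t-\bar M_t\|_F\le\Delta$, we have $M_t\in\cB$.

Unrolling the two recursions gives $M_t-\bar M_t=S_tZ_t$. The matrix $S_t\in\R^{p\times(p+t)}$ has orthonormal rows and is a function of the seed and the observations. The matrix $Z_t$ consists of $M_0$ followed by the rows
\[
\big(\zeta_{t'}-\mu(\bar M_{t'},\ob_{t'})\big)^\top/\sqrt{R_{t'}},\qquad t'<t.
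\]
Define $Z_t'$ in the same way, with the numerators replaced by
\[
n_{t'}=\one\{t'<t_*,\ \ob_{t'}\in\cG\}\,\big(\hat\zeta_{t'}-\E_{M_{t'}}[\hat\zeta\mid\ob_{t'}]\big).
\]

\paragraph{Step 5: the learner cannot select its noise.}
We claim that, with probability tending to one,
\begin{equation}\label{eq:noise}
\max_{t\le t_*}\|S_tZ_t'\|_F\lesssim d^{-1/2}.
\end{equation}
A martingale inequality does not apply directly, because the coefficient of $n_{t'}$ in $S_tZ_t'$ depends on later observations. We change the law of the process.

Under the new law $\dQ$, the seed and $M_0$ are as before, and $\ob_t$ is drawn with density $L_{\bar M_t}$ instead of $L_{M_t}$. For $t<t_*$, the vector $\zeta_t$ is then drawn from a fixed version of $\dP_{M_t}(\,\cdot\mid\ob_t)$, and $M_t$ is updated by \eqref{eq:M}. After $t_*$ we continue to draw only the observations.

Under $\dQ$, the observations evolve without reference to $M_0$ or to the $\zeta_t$. Condition on the seed and on the entire sequence of observations. All the $S_t$ and $R_t$ are then fixed, and the $n_t$ remain martingale differences bounded by $2\Omega$. The rows of $S_t$ have unit norm, and $R_t\ge d/2$ whenever $n_t\neq0$. By Azuma's inequality, the $n_{t'}$ contribute more than $\Omega^2/\sqrt d$ to a given entry of $S_tZ_t'$ with probability at most $2e^{-\Omega^2/16}$. Also, $\E\|M_0\|_F^2=pk/d$. A union bound over entries and times proves \eqref{eq:noise} under $\dQ$.

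Before $t_*$, the two laws differ only in the distribution of the next observation. By \eqref{eq:hell}, the Hellinger affinity of each step is at least $1-\epsilon_d$, uniformly in the past, where $\epsilon_d\lesssim\tau^2\Delta^2+d^{-A}$. The affinity of the two processes stopped at $t_*$ is therefore at least $(1-\epsilon_d)^T$. This tends to one, because $T\tau^2\Delta^2\le d^{\kappa-h+2\eta}$. So the stopped processes are at total variation distance $o(1)$. The event \eqref{eq:noise} is determined by the stopped process, which proves the claim.

\paragraph{Step 6: conclusion.}
Under the true law, \eqref{eq:mean} holds at all times $t<t_*$ with probability $1-O(Td^{-A})$. On that event, \eqref{eq:mu} gives
\[
\|\zeta_t-\mu(\bar M_t,\ob_t)-n_t\|\lesssim\tau\Delta+d^{-A}\qquad(t<t_*).
\]
Together with \eqref{eq:noise}, this yields
\[
\|M_{t_*}-\bar M_{t_*}\|_F\le\|S_{t_*}Z'_{t_*}\|_F+\|Z_{t_*}-Z'_{t_*}\|_F\lesssim d^{-1/2}+\sqrt{T/d}\,(\tau\Delta+d^{-A})\lesssim\big(d^{-\eta}+d^{(\kappa-h)/2}\big)\Delta .
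\]
For large $d$ the left side is below $\Delta$. Hence $t_*=T$, and $M_t\in\cB$ for all $t\le T$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
\paragraph{Step 1: uniform witnesses.}
Every barrier with $|H|\ge k-r+1$ has an active pair $(j,\alpha)$ and an index $i\in H$, with $\alpha_i\ge1$, for which $1+j+\ip s\alpha-2s_i<\kappa$. Both activity and this strict inequality persist under small changes of the basis and of $s$. The set of such barriers is compact. So there are constants $\eta,c>0$ and $D_0$ such that every one of them has a witness $(i,j,\alpha)$ with
\begin{equation}\label{eq:witness}
2j+|\alpha|\le D_0,\qquad\big\|\cC[\|\xi\|^{2j}\xi^\alpha]\big\|_{L^2}\ge c,\qquad1+j+\ip s\alpha-2s_i\le\kappa-4\eta .
\end{equation}
The last inequality implies $j\le\kappa$. Take any $0<\varepsilon\le\min(1/2,\eta/D_0)$. Choose $D\ge D_0$ with $D\varepsilon/3\ge\kappa$, and set $\tau=d^{(1-\kappa)/2}$. Constants denoted $c_T$ may depend on $T$.

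\paragraph{Step 2: what one round adds.}
Let $m_t=W^\star w_t$, and let $\Phi_t$ be the vector $\Phi(m_t)$ of Lemma~\ref{lem:drift} for the hyperparameters $\vartheta_t$. Let $\Xi_t$ be the batch average of $\psi_dz^\perp$ minus its expectation. Given $w_t$ and $\vartheta_t$,
\[
\E\|\Xi_t\|^2\le C(\vartheta_t)\,\tau^2,\qquad\E\|W^\star\Xi_t\|^2\le C(\vartheta_t)\,\tau^2/d .
\]
The row space of $W_{t+1}$ contains $w_t$ and that batch average. Hence it contains
\[
q_t=\frac{W^{\star\top}\Phi_t+\Xi_t}{\tau\log d}.
\]
Let $\pi_t=W^\star q_t$. Call round $t$ \emph{regular} if $\|v_t\|\le2$, $\|m_t\|\le d^{-\varepsilon/3}$, and
\begin{equation}\label{eq:regular}
\|q_t-W^{\star\top}\pi_t\|\le1,\qquad\Big\|\pi_t-\frac{\Phi_t}{\tau\log d}\Big\|\le d^{-1/2},\qquad\|\pi_t\|^2\le d^\kappa .
\end{equation}
The law of $\vartheta_t$ does not depend on $d$, and $P_{W_t}$ has rank at most $2T$. By Markov's inequality and concentration of $\|v_t\|$, each round is regular with probability $1-o(1)$, uniformly in the past.

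\paragraph{Step 3: the current barrier.}
Suppose that the rounds before $t$ were regular. Define
\[
B_t=I_k/d+\sum_{t'<t}\pi_{t'}\pi_{t'}^\top,
\]
with orthonormal eigenvectors $e_i$ and eigenvalues $\lambda_i\ge1/d$. By the singular value decomposition, $\sqrt{\lambda_i-1/d}\,e_i$ is a combination of the $\pi_{t'}$ whose coefficient vector has norm at most one. The same combination of the $q_{t'}$ is a vector $q$ in the row space of $W_t$ with
\begin{equation}\label{eq:axis}
W^\star q=\sqrt{\lambda_i-1/d}\;e_i,\qquad\|q-W^{\star\top}W^\star q\|\le\sqrt T .
\end{equation}
If $\lambda_i\ge d^\eta$, then $W^{\star\top}e_i$ is within $2\sqrt T\,d^{-\eta/2}$ of that row space. It therefore suffices to show that $B_T$ has at least $r$ eigenvalues of size at least $d^\eta$.

Suppose that $B_t$ has fewer. In the basis $(e_i)$, define a barrier by
\[
H=\{i:\lambda_i<d^\eta\},\qquad d^{-s_i}=\min(1,\lambda_i).
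\]
Then $|H|\ge k-r+1$, and $\lambda_i\le d^{\eta-s_i}$ for $i\in H$.

Given the past, $W^\star v_t$ is Gaussian with covariance $\Gamma=I_k/d+d^{-\varepsilon}W^\star P_{W_t}W^{\star\top}$. Let $\mathcal E$ be the image of the unit ball under $\Gamma^{1/2}$. It contains the ball of radius $d^{-1/2}$. It also contains $d^{-\varepsilon/2}W^\star q/\|q\|$ for every nonzero $q$ in the row space. Use the first fact when $\lambda_i\le2/d$, and \eqref{eq:axis} otherwise. By convexity, $\mathcal E$ contains the box
\begin{equation}\label{eq:box}
\{m:\ |m_i|\le c_T\,d^{-(\varepsilon+s_i)/2}\text{ for all }i\}.
\end{equation}

\paragraph{Step 4: crossing the barrier.}
Let $(i,j,\alpha)$ be a witness as in \eqref{eq:witness}, and let $l=|\alpha|-1$. Consider the homogeneous polynomial
\[
\Pi(m)=\cC\big[\xi_i\|\xi\|^{2j}\ip m\xi^l\big].
\]
It takes values in the finite-dimensional space $\mathcal Y=\{\cC[q]:\deg q\le D\}$. Its coefficient of $m^{\alpha-e_i}$ has norm at least $c$. All norms on polynomials of bounded degree are equivalent. After rescaling the box \eqref{eq:box} to the unit cube, this gives
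\[
\sup_{\mathcal E}\|\Pi\|^2\ge c_T\,d^{-\varepsilon l-\ip s\alpha+s_i}.
\]
Apply the same equivalence to $\Pi\circ\Gamma^{1/2}$, comparing the supremum on the unit ball with the Gaussian $L^2$ and $L^4$ norms. The Paley--Zygmund inequality then shows that $\|\Pi(W^\star v_t)\|\ge c'\sup_{\mathcal E}\|\Pi\|$ with probability at least $c'$. The constant $c'>0$ does not depend on $T$, $d$ or the past.

For $2j'+l'<D$ and $j'\le\kappa$, set
\[
Y_{j',l'}=d^{-j'/2}\,\cC\big[\xi_i\|\xi\|^{2j'}\ip{m_t}\xi^{l'}\big].
\]
On the preceding event, if $\|v_t\|\le2$, then \eqref{eq:witness} and $\varepsilon l\le\eta$ give
\[
\|Y\|^2\ge d^{-j}\|\Pi(m_t)\|^2\ge c_T\,\tau^2d^{3\eta-s_i}.
\]
In Lemma~\ref{lem:drift}, the terms with $j'>\kappa$ and the remainder are $O(d^{-\kappa/2})$ when $\|m_t\|\le d^{-\varepsilon/3}$. Therefore
\[
\ip{\Phi_t}{e_i}=\sum_{j',l'}\E[\cT_{j',l'}Y_{j',l'}]+o(\|Y\|)+O(d^{-\kappa/2}).
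\]
The bounds on the error terms depend only on $\vartheta_t$, and hold for almost every $\vartheta_t$. They thus hold in probability, uniformly in $v_t$ and the past. Moreover, $d^{-\kappa/2}=\tau d^{-1/2}=o(\|Y\|)$. Since $\vartheta_t$ is independent of $Y$, Lemma~\ref{lem:complete} gives $|\ip{\Phi_t}{e_i}|\ge c_0\|Y\|/2$ with probability at least $c_0-o(1)$.

Combine these events with \eqref{eq:regular}. With conditional probability at least $c_1=c'c_0/2$,
\[
\ip{\pi_t}{e_i}^2\ge d^{2\eta-s_i}\ge d^\eta\lambda_i,\qquad\text{so that}\qquad\frac{\det B_{t+1}}{\det B_t}=1+\pi_t^\top B_t^{-1}\pi_t\ge d^\eta .
\]

\paragraph{Step 5: conclusion.}
If all rounds are regular, $\det B_t$ is nondecreasing and lies between $d^{-k}$ and $(1+Td^\kappa)^k$. For large $d$, at most $k(\kappa+2)/\eta$ rounds can multiply it by $d^\eta$. Until $r$ eigenvalues reach $d^\eta$, each round does so with conditional probability at least $c_1$, and $c_1$ does not depend on $T$. Choose $T$ so that a $\mathrm{Binomial}(T,c_1)$ variable exceeds $k(\kappa+2)/\eta$ with probability at least $1-\delta/2$. The eigenvalues of $B_t$ are nondecreasing in $t$. So $B_T$ has $r$ eigenvalues of size at least $d^\eta$, with probability at least $1-\delta/2-o(1)$. \qed

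\section{Additional proofs}
\subsection{Proof of Corollary~\ref{cor:flag}}
Let $r=\#\{i:\kappa_i<\kappa\}$. If $r=k$, set $V_\kappa=V^\star$. Otherwise $\kappa<\kappa_{r+1}$, so some barrier with $|H|\ge k-r$ has height greater than $\kappa$. We must have $|H|=k-r$, since a larger $H$ would give $\kappa_r>\kappa$. Let $V_\kappa$ be spanned by the directions that are not hidden. Theorem~\ref{thm:main}(i) gives the assertion about its complement.

If $r\ge1$, run Algorithm~\ref{alg:grow} with a batch exponent in $(\kappa_r,\kappa)$. It is a narrow learner using at most $d^\kappa$ samples. So the matrix $W^\star P_{W_T}W^{\star\top}$ has $r$ eigenvalues tending to one, and tends to zero on the $k-r$ hidden directions. It therefore tends to the projection onto $V_\kappa$. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}
Fix a basis and a set $H$, and write $|\alpha_H|=\sum_{i\in H}\alpha_i$. Let $n$ be the least positive value of $|\alpha_H|$ among active pairs $(0,\alpha)$.

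If $(j,\alpha)$ is active and $|\alpha_H|\ge1$, expanding $\|\xi\|^{2j}$ shows that $2j+|\alpha_H|\ge n$. With $s_i=1/2$ on $H$, the expression in \eqref{eq:height} equals $(2j+|\alpha_H|)/2$. So this barrier has height at least $n/2$.

Conversely, let $n<\infty$ and let $s$ be arbitrary. Take an active $(0,\alpha)$ with $|\alpha_H|=n$. Among the $i\in H$ with $\alpha_i\ge1$, choose one of largest weight. The height is at most $1+(n-2)s_i\le\max(1,n-1)$. Taking suprema proves both bounds. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}
(a) The lower bound is Proposition~\ref{prop:compare}, so assume $\ell^\star<\infty$. Every pair with $2j+\alpha=\ell^\star$ is active. If $s\le1/2$, the pair with $j=0$ gives height at most $\max(1,\ell^\star/2)$. If $s\ge1/2$, the pair with $\alpha\in\{1,2\}$ gives height at most $\ell^\star/2$.

In (b) and (c) the label is binary. For $q$ without constant term, $\cC[q]\ne0$ is then equivalent to $\E[y\,\He[q](x)]\ne0$.

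(b) In the standard basis, an active pair with $\alpha\ne0$ has every $\alpha_i$ odd, so $|\alpha|\ge k$. The barrier with $H=[k]$ and $s=(1,\dots,1)$ thus gives $\kappa_1\ge k-1$. The polynomial $m\mapsto\E[y\,\He[\ip m\xi^k]]$ is a nonzero multiple of $m_1\cdots m_k$, which is constant along no direction. So in every basis, each index occurs in an active pair $(0,\alpha)$ with $|\alpha|=k$. Hence $\ell_k^\star\le k$, and Proposition~\ref{prop:compare} gives $\kappa_k\le k-1$.

(c) A suitable $\chi$ exists because $\varrho,\varrho^3,\dots,\varrho^{2J+1}$ are linearly independent. We use three facts, valid in every orthonormal basis.
\begin{enumerate}
\item \emph{If $(j,\alpha)$ is active and $\alpha\ne0$, then $|\alpha|\ge\ell$ or $2j+|\alpha|\ge2J+1$.} Since $\He$ commutes with rotations, $\He[\|\xi\|^{2j}\xi^\alpha]$ has angular frequencies at most $|\alpha|$. Also, the frequency-one part of a polynomial of degree at most $2J$ involves only $\varrho,\dots,\varrho^{2J-1}$.
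\item \emph{$(J,e_1)$ or $(J,e_2)$ is active.} The polynomial $\He[\|\xi\|^{2J}\xi_i]$ is $x_i$ times a monic polynomial of degree $J$ in $\varrho^2$. At least one basis vector is not orthogonal to the axis $\phi=0$.
\item \emph{$(0,(\ell-1,1))$ or $(0,(\ell-2,2))$ is active.} Let $\phi'$ be the angle in the given basis. The frequency-$\ell$ parts of the two Hermite polynomials are nonzero multiples of $\varrho^\ell\sin(\ell\phi')$ and $\varrho^\ell\cos(\ell\phi')$. They cannot both be orthogonal to $\cos(\ell\phi)$. The term containing $\chi$ does not contribute, because $\ell\le2J$.
\end{enumerate}
Facts 1 and 3 give $\ell_1^\star=\ell_2^\star=\ell$. Set $\bar s=J/(\ell-1)\in[1/2,1]$ and
\[
\bar\kappa=1+(\ell-2)\bar s=1+J-\bar s.
\]

Consider the barrier with $H=\{1,2\}$ and $s=(\bar s,\bar s)$. Pairs with $|\alpha|\ge\ell$ give at least $\bar\kappa$ in \eqref{eq:height}. Pairs with $2j+|\alpha|\ge2J+1$ give at least $1+J-\bar s+(|\alpha|-1)(\bar s-\frac12)\ge\bar\kappa$. By Fact 1, $\kappa_1\ge\bar\kappa$.

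Now take any barrier with $H\ne\emptyset$. Order its basis so that $s_1\le s_2$ and $2\in H$. If $s_1>\bar s$, both coordinates are hidden, and Fact 2 gives height at most $1+J-s_1<\bar\kappa$. If $s_1\le\bar s$, Fact 3 with $i=2$ gives height at most $1+(\ell-2)s_1\le\bar\kappa$. Hence $\kappa_2\le\bar\kappa$. \qed

\end{document}
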